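# ON THE PRICE OF INSENSITIVITY TO NUISANCE PARAMETERS IN TESTS OF FIT

Claude

*Autonomous unpublished manuscript*

The tests of fit of Bickel and Rosenblatt keep their asymptotic level $\alpha$ when a fitted density replaces the hypothetical one, but they have no power at distance $n^{-1/2}$. We determine how far this can be improved by arbitrary tests that use a model only through its maximum likelihood fit. The models form a regular class containing all one-parameter exponential families in an infinite-dimensional set of densities, and power must hold throughout a neighborhood of the null density. If fitting leaves the level unchanged, the local power averaged over two opposite directions is at most $\alpha$. If the level may change by $\varepsilon=e^{-L}$, the best such power at distance $\mu n^{-1/2}$ is $\alpha+(1-\alpha)\Phi(\mu-(4L/\pi)^{1/2})+o(1)$, as $n\to\infty$ and then $\varepsilon\to0$. A randomized test attains this in any fixed number $k$ of directions. When $\log k=o(L)$, $L=o(k)$ and the number of parameters is bounded, the least $\mu^2$ detectable in all $k$ directions is asymptotic to $(8kL/\log(k/L))^{1/2}$.

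*Key words and phrases.* Goodness of fit, nuisance parameters, chi-square statistic, power envelope, Blaschke product.

## 1. Introduction

Suppose that $X=(X_1,\dots,X_n)$ is a random sample, and that a test rejects the density $f$ with probability $\varphi_n(X;f)$. The simplest way to test a parametric family $\{f_\theta\}$ is to use
$$\varphi_n(X;f_{\hat\theta}),\tag{1.1}$$
where $\hat\theta$ is the maximum likelihood estimate. For the classical tests this substitution changes the asymptotic level (see [3], [4]).

Bickel and Rosenblatt [2] found that their tests, based on the maximal and quadratic deviations of a density estimate, do not have this defect. With bandwidth $n^{-\delta}$ their quadratic test detects smooth alternatives at distance $n^{-1/2+\delta/4}$. The exponent can be brought arbitrarily close to $-\frac12$, but neither test has power at distance $n^{-1/2}$. We ask whether any test of the form (1.1) can close the gap.

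Three assumptions are in force throughout.

**A1.** $f_*$ is a probability density. $\mathcal H$ is a linear space of bounded measurable functions which contains the constants and has infinite dimension in $L^2(f_*)$. $\mathcal F$ is the set of probability densities $f_*e^h$, $h\in\mathcal H$.

**A2.** $\mathcal M$ is a class of parametric families in $\mathcal F$ with at most $p$ parameters, where $p\ge1$ is fixed. Each family is differentiable in quadratic mean, with score $\dot l_\theta$ and nonsingular information $I_\theta$, and
$$n^{1/2}(\hat\theta-\theta)=n^{-1/2}\textstyle\sum_i I_\theta^{-1}\dot l_\theta(X_i)+o_p(1).$$
The class contains every minimal exponential family generated by a density in $\mathcal F$ and at most $p$ statistics in $\mathcal H$.

**A3.** $\psi=(\psi_1,\dots,\psi_k)$ has components in $\mathcal H$, and $1,\psi_1,\dots,\psi_k$ are linearly independent in $L^2(f_*)$.

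Fix $0<\alpha<1$. A *procedure* is a sequence $\varphi_n(X;f)\in[0,1]$ with $E_f\varphi_n(X;f)\to\alpha$ for every $f\in\mathcal F$. We require joint measurability in the sample and the parameter along members of $\mathcal M$ and along finite-dimensional exponential families. No continuity or invariance is assumed. The *sensitivity* of a procedure is
$$S(\varphi)=\sup_{\{f_\theta\}\in\mathcal M}\ \sup_\theta\ \limsup_{n\to\infty}\,|E_\theta\varphi_n(X;f_{\hat\theta})-\alpha|.\tag{1.2}$$
For example, let $f_*$ be normal, let $\mathcal H$ be spanned by the constants and the smooth functions of compact support, and let $\mathcal M$ consist of the exponential families in A2. The tests of [2], with the weight functions and bandwidths permitted there, then have sensitivity zero.

The vector $\psi$ specifies the directions in which power is wanted. Put
$$\psi_f=(\operatorname{Cov}_f\psi)^{-1/2}(\psi-E_f\psi),\qquad Z_n(f)=n^{-1/2}\textstyle\sum_i\psi_f(X_i).$$
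If the $\psi_j$ are indicators of $k$ out of $k+1$ cells, $|Z_n(f)|^2$ is Pearson's statistic. For $\mu\in\mathbb R^k$, the density $f(1+n^{-1/2}\mu\cdot\psi_f)$ has chi-square divergence $|\mu|^2/n$ from $f$. Let $\beta_0(f,\mu)$ be the lower limit of $E\varphi_n(X;f)$ under these alternatives, and let
$$\beta(f,\mu)=\lim_{\rho\downarrow0}\ \inf\{\beta_0(f',\mu):f'\in\mathcal F,\ \|\log(f'/f)\|_\infty\le\rho\}.\tag{1.3}$$
This is the ordinary limiting power whenever that exists and is continuous in $f$. As in local minimax theory, the infimum discounts special treatment of an isolated density.

Two of the results can be stated at once. The first says that the gap in [2] cannot be closed.

**COROLLARY.** *If $S(\varphi)=0$, then $\beta(f,\mu)+\beta(f,-\mu)\le2\alpha$ for all $f$ and $\mu$. In particular, if $\varphi$ is locally unbiased, in the sense that $\beta\ge\alpha$, then $\beta\equiv\alpha$.*

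The second gives what can be gained by tolerating a small error in the level. Write
$$L=\log(1/\varepsilon),\qquad r_\varepsilon=(4L/\pi)^{1/2},$$
and let $\Phi$ be the standard normal distribution function.

**THEOREM.** *For fixed $k$, as $\varepsilon\to0$,*
$$\sup_{S(\varphi)\le\varepsilon}\tfrac12[\beta(f,\mu)+\beta(f,-\mu)]=\alpha+(1-\alpha)\Phi(|\mu|-r_\varepsilon)+o(1),\tag{1.4}$$
*uniformly in $f$ and $\mu$. One randomized test, depending on $\varepsilon$ and based on $|Z_n(f)|^2$, attains the right side for all $f$ and $\mu$.*

The closest earlier work is that of Pierce [12], Randles [14], and Robins, van der Vaart and Ventura [15]. For regular asymptotically normal statistics, substitution of an efficient estimate leaves the limit law unchanged exactly when the asymptotic mean has zero derivative along the model. For such statistics the Corollary is implicit in their results. Janssen [7] and Algeri and Khmaladze [1] give other limitations on the local power of tests of fit, the latter for divisible statistics. We know of no earlier bound on power in terms of sensitivity that covers arbitrary tests.

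The form (1.1) matters. Tests that use the scores of the model, as in Khmaladze [8], or an estimate from half the sample, as in Durbin [5], are outside our class. In all our results $n\to\infty$ before $\varepsilon$ or $k$ varies.

The main device is to choose the model at random, so that the test cannot discover which likelihood equation has been solved. In Section 2 this reduces the problem to one about normal laws. Section 3 solves that problem for fixed $k$, and Section 4 treats large $k$. Appendix A contains the two analytic constructions. Appendix B extends the results to the power of (1.1) against exponential family hypotheses with fewer than $p$ parameters.

## 2. Reduction to a Gaussian problem

Let $Z$ be standard normal in $\mathbb R^k$. For a measurable $g:\mathbb R^k\to[0,1]$ consider the condition
$$|Eg(\Sigma^{1/2}Z)-\alpha|\le\varepsilon.\tag{2.1}$$

**PROPOSITION 2.1.** *Let $S(\varphi)\le\varepsilon$ and $f\in\mathcal F$. There is a $g$ which satisfies (2.1) for all $\Sigma=I-tee'$ with $|e|=1$ and $0\le t<1$, and for which*
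$$\beta(f,\mu)\le Eg(Z+\mu)\qquad\text{for all }\mu.\tag{2.2}$$

Only one-parameter exponential families are used in the proof.

**PROOF.** *Step 1: construction of $g$.* Fix $N$ and put $d=k+N$. By A1 we can extend $\psi_f$ to a vector $\chi\in\mathcal H^d$ with mean zero and identity covariance under $f$. Let
$$f_\vartheta=f\exp\{\vartheta\cdot\chi-A(\vartheta)\},\qquad m=\nabla A,\qquad V=\nabla^2A.$$
Let $v$ be a continuous probability density on $\mathbb R^d$ vanishing for $|\vartheta|>\rho$. Denote by $P_n$ the law of $(\vartheta,X)$ when $\vartheta$ is drawn from $v$ and $X$ is a sample from $f_\vartheta$. With $\bar\chi$ the sample mean, put
$$D(\vartheta)=\bar\chi-m(\vartheta),\qquad W_n=n^{1/2}D(\vartheta),\qquad Z_n=Z_n(f_\vartheta).$$
Under $P_n$, $(\vartheta,W_n,Z_n)$ converges in law to $(\vartheta,W,Z)$. Given $\vartheta$, $W$ is $N(0,V(\vartheta))$ and $Z$ is standard normal. Moreover $Z$ is a linear function of $W$ with coefficients continuous in $\vartheta$, and at $\vartheta=0$ it consists of the first $k$ coordinates of $W$.

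The measures $B\mapsto E[\varphi_n(X;f_\vartheta)1(Z_n\in B)]$ are dominated by the laws of $Z_n$. Along a subsequence they therefore converge weakly to a measure having a density $g_{N,\rho}$, with values in $[0,1]$, with respect to the law of $Z$.

The likelihood ratio of the local alternative to $f_\vartheta$ differs from $\exp(\mu\cdot Z_n-|\mu|^2/2)$ by $o_p(1)$. Both variables are bounded in $L^2(P_n)$, because the summands of $Z_n$ are bounded. Fatou's lemma gives
$$\inf_{|\vartheta|\le\rho}\beta_0(f_\vartheta,\mu)\le Eg_{N,\rho}(Z+\mu).$$
Take a weak* limit in $L^\infty$ along a sequence $\rho\to0$, and then another along a sequence $N\to\infty$. The resulting $g$ satisfies (2.2).

*Step 2: a random model.* Fix a unit vector $e\in\mathbb R^k\subset\mathbb R^d$, a coordinate vector $e_j$ with $k<j\le d$, and a continuous probability density $q$ of compact support on the line. Draw $(\vartheta,X)$ from $P_n$ and, independently, $t$ from $q$. Put $s=te+e_j$. Fit the family $\{f_{\vartheta+\theta s}:\theta\in\mathbb R\}$, and write $\eta=\vartheta+\hat\theta s$. The estimate exists with probability tending to one. Applying (1.2) for each $(\vartheta,t)$ and integrating, we get
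$$\limsup_n|E\varphi_n(X;f_\eta)-\alpha|\le\varepsilon.\tag{2.3}$$

We compute the law of $(\eta,X)$. The likelihood equation is $s\cdot D(\eta)=0$. For fixed $X$, on the set where $e\cdot D(\eta)\ne0$, we recover $(\vartheta,t)$ from $(\eta,\hat\theta)$ by
$$t=-D_j(\eta)/(e\cdot D(\eta)),\qquad \vartheta=\eta-\hat\theta(te+e_j).$$
This map is one-to-one because the log likelihood is strictly concave. Its Jacobian is
$$\det\begin{pmatrix}I-\hat\theta e(\nabla t)'&-s\\(\nabla t)'&0\end{pmatrix}=s\cdot\nabla t=\frac{s'V(\eta)s}{e\cdot D(\eta)}.$$
Change variables and integrate out $u=n^{1/2}\hat\theta$. On the set where $v(\eta)>0$ and $e\cdot D(\eta)\ne0$, the law of $(\eta,X)$ then has the following density with respect to $P_n$:
$$R_{nj}=\frac{q(t)\,s'V(\eta)s}{|e\cdot W_n|}\int\frac{v(\eta-n^{-1/2}us)}{v(\eta)}\,e^{-us\cdot W_n-K_n(u)}\,du.\tag{2.4}$$
Here $W_n$ is evaluated at $\eta$, $t=-W_{nj}/(e\cdot W_n)$, so that $s\cdot W_n=0$, and
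$$K_n(u)=n[A(\eta-n^{-1/2}us)-A(\eta)+n^{-1/2}us\cdot m(\eta)].$$

We have $K_n(u)\to u^2s'V(\eta)s/2$. Where the integrand in (2.4) is nonzero, both arguments of $A$ lie in the ball of radius $\rho$, so $K_n(u)\ge cu^2$ for some $c>0$. Dominated convergence and the extended continuous mapping theorem show that under $P_n$, jointly in $j$ and with $Z_n$, the $R_{nj}$ converge in law to
$$R_j=\frac{q(t)\,(2\pi s'V(\vartheta)s)^{1/2}}{|e\cdot W|},\qquad t=-\frac{W_j}{e\cdot W}.\tag{2.5}$$

To find $ER_j$, condition on $\vartheta$ and replace the variable $W_j$ by $t$. The Jacobian cancels $|e\cdot W|$. The integral over the other coordinates is the density of $s\cdot W$ at zero, which is $(2\pi s'Vs)^{-1/2}$. Hence $ER_j=\int q=1$.

Since $R_{nj}\ge0$ and $ER_{nj}\le1$, it follows that $ER_{nj}\to1$ and that the $R_{nj}$ are uniformly integrable. In particular the part of the law omitted from (2.4) has mass tending to zero. So (2.3) becomes
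$$\limsup_n|E_{P_n}[\varphi_n(X;f_\vartheta)R_{nj}]-\alpha|\le\varepsilon.\tag{2.6}$$

*Step 3: averaging over $j$.* Define the bounded continuous function
$$l(z)=\int q(t)(1+t^2)^{1/2}e^{-t^2z^2/2}\,dt.$$
Averaging (2.6) and using uniform integrability, we obtain
$$|E[g_{N,\rho}(Z)l(e\cdot Z)]-\alpha|\le\varepsilon+E\Big|N^{-1}\sum_jR_j-l(e\cdot Z)\Big|.\tag{2.7}$$
As $\rho\to0$, the last expectation tends to its value at $\vartheta=0$. Indeed the variables converge in law, and the $R_j$ are again uniformly integrable because they and their limits have mean one.

At $\vartheta=0$ the $R_j$ are conditionally independent and identically distributed given $e\cdot Z$. By (2.5) their conditional mean is $l(e\cdot Z)$. The law of large numbers in $L^1$ shows that the last term of (2.7) then tends to zero as $N\to\infty$. Thus
$$|E[g(Z)l(e\cdot Z)]-\alpha|\le\varepsilon.$$
Finally let $q$ concentrate at a point $t$. Then $l(e\cdot z)$ tends boundedly to the density of $N(0,I-t^2(1+t^2)^{-1}ee')$ with respect to $N(0,I)$. This proves (2.1). $\square$

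Let $\mathcal S_p$ be the set of $k\times k$ matrices with $0\le\Sigma\le I$ and $\operatorname{rank}(I-\Sigma)\le p$. The converse is the calculation of Chernoff and Lehmann [3].

**PROPOSITION 2.2.** *Suppose that $g$ is continuous, $Eg(Z)=\alpha$, and (2.1) holds on $\mathcal S_p$. Then $\varphi_n(X;f)=g(Z_n(f))$ is a procedure with $S(\varphi)\le\varepsilon$ and $\beta(f,\mu)=Eg(Z+\mu)$.*

**PROOF.** Under the local alternatives to any $f$, $Z_n(f)$ converges in law to $Z+\mu$. This gives the level and the power. For $f=f_\theta$ in a family of $\mathcal M$, put $l^*=I_\theta^{-1/2}\dot l_\theta$ and $C=E_f[\psi_f(l^*)']$. Since $\psi$ is bounded, its covariance is continuous in $\theta$ and its mean has derivative $E_\theta[\psi\dot l_\theta']$. By A2,
$$Z_n(f_{\hat\theta})=n^{-1/2}\textstyle\sum_i[\psi_f(X_i)-Cl^*(X_i)]+o_p(1).\tag{2.8}$$
The limit is centered normal with covariance $I-CC'\in\mathcal S_p$. $\square$

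From now on write $Y=|Z|^2/2$ and $Y_\Sigma=Z'\Sigma Z/2$.

**REMARK.** Let $G$ be continuous on $[0,\infty)$ and uniformly within $\delta$ of a function with values in $[0,1]$, where $\varepsilon\le\delta\le\alpha/2$. Suppose that
$$|EG(Y_\Sigma)|\le\varepsilon/2\qquad(\Sigma\in\mathcal S_p).\tag{2.9}$$
Then
$$g(z)=\alpha+(1-\alpha)\,\frac{G(|z|^2/2)-EG(Y)}{1+2\delta}\tag{2.10}$$
takes values in $[0,1]$ and satisfies the hypotheses of Proposition 2.2. Its power is $\alpha+(1-\alpha)EG(|Z+\mu|^2/2)+O(\delta)$.

## 3. The power envelope

The following theorem contains both statements of the introduction. The Corollary is obtained by letting $\varepsilon\to0$ in (a).

**THEOREM 3.1.** (a) *There is a function $\Delta(\varepsilon)$, depending only on $\varepsilon$ and $\alpha$ and tending to zero with $\varepsilon$, such that every procedure with $S(\varphi)\le\varepsilon$ satisfies*
$$\tfrac12[\beta(f,\mu)+\beta(f,-\mu)]\le\alpha+(1-\alpha)\Phi(|\mu|-r_\varepsilon)+\Delta(\varepsilon)\tag{3.1}$$
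*for all $f$ and $\mu$.*

(b) *For fixed $k$ there are procedures of the form (2.10), with $S(\varphi)\le\varepsilon$, such that*
$$\sup_{f,\mu}|\beta(f,\mu)-\alpha-(1-\alpha)\Phi(|\mu|-r_\varepsilon)|\to0\qquad\text{as }\varepsilon\to0.$$

**REMARK 1.** The average over $\pm\mu$ cannot be omitted. For $k=1$, the function $g(z)=\alpha+\min(\alpha,1-\alpha)\tanh z$ gives sensitivity zero and power greater than $\alpha$ for $\mu>0$.

**REMARK 2.** The use of analytic functions to study similar tests is developed in Linnik [9]. Polyanskiy and Wu [13] use the three lines theorem for related extremal problems in estimation.

**PROOF.** (a) Take $g$ from Proposition 2.1 and a unit vector $e$ with $\mu=|\mu|e$. Put $g_1(z)=E[g(Z)\mid e\cdot Z=z]$ and
$$G(y)=\tfrac12[g_1(\sqrt{2y})+g_1(-\sqrt{2y})]-\alpha,\qquad H(\lambda)=\int_0^\infty G(y)y^{-1/2}e^{-\lambda y}\,dy.$$
Condition (2.1), with variance $1/\lambda$ in the direction $e$, gives
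$$-\alpha\le G\le1-\alpha,\qquad |H(\lambda)|\le\pi^{1/2}\varepsilon\quad(\lambda\ge1).\tag{3.2}$$
For the rest of (a) write $\mu$ for $|\mu|$, and let $T_\mu=(Z_1+\mu)^2/2$. The left side of (3.1) is at most $\alpha+EG(T_\mu)$. It is enough to show that
$$\limsup\,[EG(T_\mu)-(1-\alpha)\Phi(\mu-r_\varepsilon)]\le0\tag{3.3}$$
along every sequence of triples $(\varepsilon,G,\mu)$ satisfying (3.2) with $\varepsilon\to0$.

Put $\tau=2L/\pi=r_\varepsilon^2/2$. We first show that local averages of $G$ are negligible below $\tau$. The function
$$H_1(\lambda)=\pi^{-1/2}\tau^{-1}H(\lambda+\tau^{-2})$$
is holomorphic and bounded by one on $\operatorname{Re}\lambda\ge0$. For $\tau\ge1$ it is bounded by $\varepsilon$ on $[1,\infty)$.

The map $\lambda=\sin\zeta$ takes the strip $0\le\operatorname{Re}\zeta\le\pi/2$ onto the closed right half-plane. The two edges go to the imaginary axis and to $[1,\infty)$. By the three lines theorem, $|H_1(\sin\zeta)|\le e^{-\tau\operatorname{Re}\zeta}$. If $\zeta=a+ib$, then $\operatorname{Re}\lambda=\sin a\cosh b$ and $\cosh^2b\le1+|\lambda|^2$. Hence $a\ge(1+|\lambda|^2)^{-1/2}\operatorname{Re}\lambda$, and
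$$|H_1(\lambda)|\le\exp\{-\tau(1-|\lambda|^2/2)\operatorname{Re}\lambda\}.\tag{3.4}$$

Let $w=\tau^{2/5}$ and let $\phi_w$ be the $N(0,w^2)$ density. For real $m$, Fourier inversion along the line $\lambda=w^{-1}+i\omega$ gives
$$\int_0^\infty G(y)y^{-1/2}e^{-y/\tau^2}\phi_w(m-y)\,dy=\frac{\tau}{2\pi^{1/2}}\int H_1(\lambda)e^{m\lambda+w^2\lambda^2/2}\,d\omega.$$
For large $\tau$ we have $\tau/w\le w^2/2$. By (3.4), the last integrand then has modulus at most $\exp\{1-(\tau-m)/w-w^2\omega^2/4\}$. Therefore
$$\Big|\int_0^\infty G(y)y^{-1/2}e^{-y/\tau^2}\phi_w(m-y)\,dy\Big|\le C\tau e^{-(\tau-m)/w}.\tag{3.5}$$

Extend $G$ by zero to negative arguments. Pass to a subsequence along which $u\mapsto G(\tau+r_\varepsilon u)$ has a weak* limit $G^*$. Let $h$ be continuous with compact support in $(-\infty,0)$. Put $m=\tau+r_\varepsilon u$ in the integral in (3.5), multiply by $\tau^{1/2}h(u)$, and integrate over $u$. The result tends to zero, since $r_\varepsilon/w$ is of order $\tau^{1/10}$.

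The same quantity is the integral of $G(\tau+r_\varepsilon u)$ against
$$1(y>0)\,(\tau/y)^{1/2}e^{-y/\tau^2}(h*\phi_{w/r_\varepsilon})(u),\qquad y=\tau+r_\varepsilon u.$$
This function tends to $h$ in $L^1(du)$. Indeed, for $y\ge\tau/2$ the factor before the convolution is bounded and tends to one locally uniformly in $u$, while the range $y<\tau/2$ contributes an exponentially small amount. So $\int G^*h=0$, and $G^*$ vanishes almost everywhere on $(-\infty,0)$.

Suppose now that $\mu-r_\varepsilon\to x$, with $x$ finite. By Scheffé's theorem, $(T_\mu-\tau)/r_\varepsilon$ converges in total variation to $N(x,1)$. Thus
$$EG(T_\mu)\to\int_0^\infty G^*(u)\phi_1(u-x)\,du\le(1-\alpha)\Phi(x),$$
which is (3.3). After passing to subsequences, three other cases remain.

If $\mu-r_\varepsilon\to\infty$, then (3.3) follows from $G\le1-\alpha$.

If $\mu\to\infty$ and $\mu-r_\varepsilon\to-\infty$, fix $x$ and define $\varepsilon'$ by $r_{\varepsilon'}=\mu-x$. Then $\varepsilon'\to0$ and eventually $\varepsilon'\ge\varepsilon$, so (3.2) holds with $\varepsilon'$. The case already treated gives $\limsup EG(T_\mu)\le(1-\alpha)\Phi(x)$. Let $x\to-\infty$.

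If $\mu$ has a finite limit, the densities of $T_\mu$ converge in $L^1$. The transform $H$ of any weak* limit of $G$ vanishes on $[1,\infty)$, so that limit is zero by uniqueness of Laplace transforms. Hence $EG(T_\mu)\to0$. This proves (a).

(b) Apply Lemma A1 with its constant $C$ and with
$$v=k/L,\qquad M=\frac{L+\log2+(k+1)\log(C/v)}{1-v}.\tag{3.6}$$
Then (A.2) gives (2.9). By (A.1), the procedure (2.10) has power
$$\alpha+(1-\alpha)P\big[|Z+\mu|^2\ge2\tau_M+2M^{2/5}\Gamma\big]+O(M^{-1/5}),\tag{3.7}$$
with $\Gamma$ independent of $Z$. For fixed $k$ we have $M=L+O(\log L)$, and so $(2\tau_M+2M^{2/5}\Gamma)^{1/2}=r_\varepsilon+o_p(1)$. Also $P[|Z+\mu|\ge r]-\Phi(|\mu|-r)\to0$ uniformly in $\mu$ as $r\to\infty$. The assertion follows. $\square$

**APPLICATIONS.** (i) Pearson's test can be made insensitive by adding cells. For fixed $p$, (2.8) shows that its sensitivity is of order $k^{-1/2}$, while it needs $|\mu|^2$ of order $k^{1/2}$ for a given power. Along this route $|\mu|^2$ grows like $1/\varepsilon$. For a fixed set of directions, Theorem 3.1 replaces this by $(4/\pi)\log(1/\varepsilon)$.

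(ii) A more obvious competitor, in the spirit of the power enhancement of Fan, Liao and Yao [6], rejects when $|Z_n(f)|^2$ exceeds the upper $\varepsilon$ point of $\chi^2_k$, and otherwise with probability $(\alpha-\varepsilon)/(1-\varepsilon)$. Its sensitivity is at most $\varepsilon$. Its power has the form (1.4) with $(2L)^{1/2}$ in place of $r_\varepsilon$. Since $|\mu|^2$ is proportional to the sample size, its Pitman efficiency relative to the test in (b) tends to $2/\pi$.

## 4. Many directions

We now let $k$ grow as $\varepsilon\to0$, with $p$ fixed. Fix $f\in\mathcal F$ and a power $\gamma\in(\alpha,1)$. Let $r(k,\varepsilon)$ be the infimum of those $r$ for which some procedure with $S(\varphi)\le\varepsilon$ has $\beta(f,\mu)\ge\gamma$ whenever $|\mu|\ge r$.

**THEOREM 4.1.** *Let $\varepsilon\to0$. For any choice of the vectors $\psi$ in A3, the following hold.*

(a) *If $k=o(L)$, then $r^2(k,\varepsilon)\sim4L/\pi$.*

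(b) *If $\log k=o(L)$ and $L=o(k)$, then*
$$r^2(k,\varepsilon)\sim\Big(\frac{8kL}{\log(k/L)}\Big)^{1/2}.\tag{4.1}$$

We do not determine the constant when $k$ and $L$ are of the same order.

Some notation is needed for (b). Put $\kappa=k/2\ge1$, $(x)_j=x(x+1)\cdots(x+j-1)$, and $u_j=(j!/(\kappa)_j)^{1/2}$. The $u_j$ are nonincreasing, and $u_j\le(j/\kappa)^{j/2}$.

**LEMMA 4.1.** *Let $G$ be bounded and measurable. The function $F(t)=EG((1-t)Y)$ extends holomorphically to $\operatorname{Re}t<1$. Writing $F(t)=\sum c_jt^j$ for $|t|<1$, we have*
$$|c_j|\le\|G\|_\infty/u_j,\qquad |F(t)|\le\|G\|_\infty\Big(\frac{|1-t|}{\operatorname{Re}(1-t)}\Big)^{\kappa}.\tag{4.2}$$
*If $E[G(Y)Y^j]=0$ for $j\le J$, then $c_j=0$ for $j\le J$. Finally, if $0\le\Sigma\le I$ and $\Sigma\ne0$, then $EG(Y_\Sigma)=EF(U)$ with $U=1-Y_\Sigma/Y$.*

**PROOF.** Since $Y$ has the gamma law with shape $\kappa$,
$$F(t)=E\big[G(Y)(1-t)^{-\kappa}e^{-tY/(1-t)}\big].$$
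This gives the extension and the bound on $F$. The factor multiplying $G(Y)$ is the generating function of the Laguerre polynomials of parameter $\kappa-1$. The $j$th of these has degree $j$ and mean square $u_j^{-2}$ ([16], Section 5.1), which gives the statements about $c_j$. The last assertion holds because $U$ depends only on $Z/|Z|$, which is independent of $Y$. $\square$

**PROOF OF THEOREM 4.1.** In (a), the lower bound follows from (3.1), which is uniform in $k$. The upper bound follows from (3.7), since (3.6) gives $M\sim L$ when $k=o(L)$.

In (b), if $J\sim2cL/\log(k/L)$ for a constant $c>0$, then
$$J\to\infty,\qquad J=o(k),\qquad (J/\kappa)^{J/2}=e^{-(c+o(1))L}.\tag{4.3}$$
Fix $0<\eta<1$.

*Lower bound.* Choose an integer $J$ as in (4.3) with $c=1-\eta$. Given a procedure, average the function $g$ of Proposition 2.1 over the orthogonal group and write the result as $\alpha+G(|z|^2/2)$. This preserves (2.1), and $|G|\le1$. The infimum of $\beta(f,\cdot)$ over the sphere of radius $|\mu|$ is at most $\alpha+EG(|Z+\mu|^2/2)$.

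For $\Sigma=I-tee'$, the variable $U$ is $t$ times a beta variable with parameters $\frac12$ and $\kappa-\frac12$. Lemma 4.1 gives
$$\Big|\sum_ja_jt^j\Big|\le\varepsilon\quad(0\le t\le\tfrac12),\qquad a_j=c_j\frac{(1/2)_j}{(\kappa)_j},\qquad|a_j|\le u_j.$$
By (4.3), the polynomial $\sum_{j<J}a_jt^j$ is eventually bounded by $2(J/\kappa)^{J/2}$ on $[0,\frac12]$. A polynomial of degree less than $J$ bounded by one on this interval has coefficients at most $C^J$, as its Chebyshev expansion shows. Hence $|a_j|\le C^J(J/\kappa)^{J/2}$ for $j<J$, with an absolute constant $C$.

Put $K=\lfloor(1-\eta)J\rfloor$ and $R=(2K/\kappa)^{1/2}$, so that $R\to0$. For $j\le J\le\kappa$ we have $(\kappa)_j/(1/2)_j\le(4\kappa)^j/j!$. Also $4\kappa R\le6J(\kappa/J)^{1/2}$. It follows that
$$\sum_{j<K}|c_j|R^j\le(Ce^6)^J(J/\kappa)^{\eta J/2}\to0.\tag{4.4}$$

The function $F_1(t)=\sum_{j\ge K}c_jt^j$ has a zero of order at least $K$ at the origin. By (4.2) and (4.4), on $|t|=R$ we have
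$$|F_1(t)|\le2\exp\Big\{\frac{\kappa(\operatorname{Im}t)^2}{2(1-R)^2}\Big\},\qquad\text{and so}\qquad|F_1(t)e^{\kappa t^2/4}|\le2e^{K/2+o(K)}.$$
Put $x=1-\eta$. Schwarz's lemma gives
$$|F_1(-xR)|\le2\exp\{K[\log x+(1-x^2)/2+o(1)]\}\to0.$$
Together with (4.4), this shows that $EG((1+xR)Y)\to0$.

Take $|\mu|^2=2\kappa xR=2x(kK)^{1/2}$, which is $o(k)$. The variable $|Z+\mu|^2/2$ is a gamma variable of shape $\kappa-\frac12$ plus an independent term equal to $|\mu|^2/2+o_p(\kappa^{1/2})$. By the local limit theorem for gamma laws, it and $(1+xR)Y$ are both within $o(1)$ of $N(\kappa+|\mu|^2/2,\kappa)$ in total variation. Therefore $EG(|Z+\mu|^2/2)\to0$.

These estimates are uniform over procedures, so eventually $r^2(k,\varepsilon)\ge2x(kK)^{1/2}$. Letting $\eta\to0$ gives the lower bound in (4.1).

*Upper bound.* Choose $J$ as in (4.3) with $c=1+\eta$, and take $G$ from Lemma A2. Eventually $|G|\le2$. For $\Sigma\in\mathcal S_p$, the variable $U$ is at most a beta variable with parameters $p/2$ and $\kappa-p/2$. Thus
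$$EU^j\le(p/2)_j/(\kappa)_j\le(j+1)^pu_j^2.$$
Once $\kappa\ge2^{2p+4}$, the sequence $(j+1)^{p+2}u_j$ is nonincreasing. Indeed, with $z=1/(j+1)$, the square of the ratio of successive terms is $(1+z)^{2p+4}/(1+(\kappa-1)z)\le1$. Lemma 4.1 and (4.3) now give
$$|EG(Y_\Sigma)|\le2\sum_{j>J}(j+1)^pu_j\le2(J+1)^{p+2}u_J=o(\varepsilon).$$
So (2.9) holds, and (2.10) defines a procedure of sensitivity at most $\varepsilon$.

At $|\mu|^2=2(1+2\eta)(kJ)^{1/2}$ we have
$$|Z+\mu|^2/2=\kappa+(1+2\eta)(kJ)^{1/2}+O_p(k^{1/2}).$$
This exceeds the number $y_0+1$ of Lemma A2 with probability tending to one. By stochastic monotonicity the same holds uniformly for larger $|\mu|$, and there the power tends to one. Letting $\eta\to0$ completes the proof. $\square$

**APPLICATION.** For every fixed $A>0$,
$$r^2(k,k^{-A})=O(k^{1/2})\qquad\text{as }k\to\infty.$$
Thus the sensitivity $k^{-1/2}$ of Pearson's test can be reduced to any power of $1/k$ at the cost of a constant factor in sample size.

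To see this, suppose that $b_k=k^{-1/2}r^2(k,k^{-A})\to\infty$ along a subsequence. Apply (4.1) with $L=\min(b_k,\log k)\log k$. Since $r(k,\varepsilon)$ is nonincreasing in $\varepsilon$, we get $b_k\le(1+o(1))(8\min(b_k,\log k))^{1/2}$, a contradiction.

## 5. Appendix A. Two constructions

The first construction uses a Blaschke product with real zeros, of the kind Newman [11] used to approximate $|x|$. The zeros are spaced so that the three lines bound of Section 3 is nearly an equality. Let $\Gamma$ be a gamma variable with shape 4 and scale 1.

**LEMMA A1.** *There is an absolute constant $C\ge1$ with the following property. For every $M\ge1$ there are a number $\tau_M>0$ with $|\tau_M-2M/\pi|\le1$ and a continuous function $G$ such that*
$$|G(y)-P[\tau_M+M^{2/5}\Gamma\le y]|\le CM^{-1/5}\qquad(y\ge0),\tag{A.1}$$
*and, for all $k\ge1$, $0\le\Sigma\le I$ and $0<v\le1$,*
$$|EG(Y_\Sigma)|\le(C/v)^{k+1}e^{-M(1-v)}.\tag{A.2}$$

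**PROOF.** Put $h=\pi^2/(2M)$, $w=M^{2/5}$ and $x_j=\cosh((j-\frac12)h)$. Define
$$B(\lambda)=\prod_{j\ge1}\frac{x_j-\lambda}{x_j+\lambda},\qquad\tau_M=\sum_{j\ge1}\frac2{x_j}.$$
The product is holomorphic for $\operatorname{Re}\lambda>-1$, is bounded by one for $\operatorname{Re}\lambda\ge0$, and has $B(0)=1$.

We shall twice use the following fact. The sum of a nonnegative unimodal function over a lattice of span $h$ differs from $h^{-1}$ times its integral by at most its maximum. Applied to $1/\cosh$, it gives $|\tau_M-2M/\pi|\le1$.

Let
$$G(y)=\frac1{2\pi i}\int_{\operatorname{Re}\lambda=1/2}\frac{e^{\lambda y}B(\lambda)}{\lambda(1+w\lambda)^4}\,d\lambda.\tag{A.3}$$
This function is real and continuous. With $e^{-\tau_M\lambda}$ in place of $B(\lambda)$, the same integral is the distribution function in (A.1). The difference of the two integrands is regular at zero, so we may integrate it along the imaginary axis. There
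$$B(i\omega)=\exp\Big\{-2i\sum_j\arctan(\omega/x_j)\Big\},\qquad|B(i\omega)-e^{-i\tau_M\omega}|\le\tau_M|\omega|^3/3.$$
The left side of (A.1) is therefore at most $\tau_M\int\omega^2(1+w^2\omega^2)^{-2}d\omega\le CM/w^3$. This proves (A.1).

Let $\sigma_1^2,\dots,\sigma_k^2$ be the eigenvalues of $\Sigma$. By Fubini's theorem, $EG(Y_\Sigma)$ is the integral (A.3) with $e^{\lambda y}$ replaced by $\prod_i(1-\sigma_i^2\lambda)^{-1/2}$. This product is holomorphic off $[1,\infty)$. Move the contour to the hyperbola
$$\lambda=\cosh(u+iv),\qquad-\infty<u<\infty.$$
The region crossed does not meet $[1,\infty)$. At its distant points $v/2\le|\arg\lambda|\le\pi/2$, so the integrand is $O(|\lambda|^{-5})$ and the move is justified.

We estimate the factors on the hyperbola. From
$$\frac{\cosh a-\cosh\zeta}{\cosh a+\cosh\zeta}=\tanh\frac{a+\zeta}2\,\tanh\frac{a-\zeta}2$$
we obtain
$$-\log|B(\lambda)|=\sum_{j\in\mathbb Z}D_v\big((j-\tfrac12)h-u\big),\qquad D_v(a)=\tfrac12\log\frac{\cosh a+\cos v}{\cosh a-\cos v}.$$
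The function $D_v$ is unimodal, with maximum $\log\cot(v/2)\le\log(2/v)$. Its integral vanishes at $v=\pi/2$ and has derivative $-\pi$ in $v$, because $\int\sin v\,(\cosh a+\cos v)^{-1}da=2v$ for $0<v<\pi$. Hence $\int D_v=\pi(\pi/2-v)$, and
$$|B(\lambda)|\le(2/v)e^{-M(1-2v/\pi)}.\tag{A.4}$$

Next, the distance from $\lambda$ to $[1,\infty)$ is at least $cv^2|\lambda|$, for an absolute $c>0$. For $|u|\ge1$ this follows from $|\operatorname{Im}\lambda|=\sinh|u|\sin v$ and $|\lambda|\le\cosh u$. For $|u|\le1$ it follows from
$$|\lambda-\cosh a|=2\Big|\sinh\frac{u+a+iv}2\,\sinh\frac{u-a+iv}2\Big|\ge2\sin^2(v/2).$$
Considering $\sigma_i^2|\lambda|\le\frac12$ and $\sigma_i^2|\lambda|>\frac12$ separately, we get $|1-\sigma_i^2\lambda|\ge c'v^2$. The product of the $k$ factors thus has modulus at most $(C/v)^k$.

Finally $|\lambda|\ge\cos1\cosh u$ and $|d\lambda|\le\cosh u\,du$, so the integral of $|\lambda|^{-1}|1+w\lambda|^{-4}$ along the hyperbola is bounded by an absolute constant. With (A.4) this gives (A.2). $\square$

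The second construction rests on the principle that weighted polynomials are small outside a definite interval (Mhaskar and Saff [10]). We prove the estimate needed directly.

**LEMMA A2.** *Let $J\to\infty$ with $J=o(k)$, and fix $\eta>0$. Put*
$$y_0=\kappa+(1+\eta)(kJ)^{1/2},\qquad G_0(y)=\min(1,(y-y_0)^+).$$
*There are continuous functions $G$ on $[0,\infty)$ with $\|G-G_0\|_\infty\to0$ and $E[G(Y)Y^j]=0$ for $0\le j\le J$.*

**PROOF.** Put $a=\kappa-1$. Let $l_0,l_1,\dots$ be the Laguerre functions obtained by orthonormalizing $y^{a+j}e^{-y}$ in $L^2(0,\infty)$. Define
$$G=G_0-\sum_{j\le J}\Big(\int G_0l_j\Big)l_j.$$
Since the density of $Y$ is proportional to $y^ae^{-y}$, the moment conditions hold. It remains to bound the sum.

With $b_j=\frac12(j(j+2a))^{1/2}$ and suitable signs, the recurrence and the differential equation ([16], Section 5.1) read
$$(y-a)l_j=(j+\tfrac12)l_j+b_{j+1}l_{j+1}+b_jl_{j-1},\tag{A.5}$$
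$$-(yl_j')'+y^{-1}(y-a)^2l_j=(2j+1)l_j.\tag{A.6}$$
Multiply (A.6) by $l_j$ and integrate. Using $\int yl_j^2=a+j+\frac12$, we find
$$\int y(l_j')^2\le2j+1,\qquad a^2\int y^{-1}l_j^2\le a+j+\tfrac12.$$
Since $l_j^2\le2\int|l_jl_j'|$, the Cauchy–Schwarz inequality gives
$$\|l_j\|_\infty\le C(J/k)^{1/4}\qquad(j\le J).\tag{A.7}$$

Let $m=\lceil\eta J\rceil$. By (A.5), multiplication by $y-a$ raises the degree by at most one. On the span of $l_0,\dots,l_{J+m}$ its norm is at most
$$Q=J+m+1+2b_{J+m+1}\sim((1+\eta)kJ)^{1/2}.$$
Hence $\|(y-a)^ml_j\|_2\le Q^m$ for $j\le J$. Since $Q/(y_0-a)\to(1+\eta)^{-1/2}$, the Cauchy–Schwarz inequality gives
$$\int_{y_0}^\infty|l_j|\le(y_0-a)^{1/2}\Big(\frac Q{y_0-a}\Big)^m\le C(kJ)^{1/4}e^{-cJ},\tag{A.8}$$
with positive constants depending on $\eta$. By (A.7) and (A.8), $\|G-G_0\|_\infty\le CJ^{3/2}e^{-cJ}\to0$. $\square$

## 6. Appendix B. Composite hypotheses

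So far power has been computed for simple hypotheses. The same results hold for the fitted test when the hypothesis is an exponential family and A2 permits one further parameter.

Fix a vector $\xi$ of fewer than $p$ elements of $\mathcal H$, such that $1$ and the components of $\xi$ and $\psi$ are linearly independent. For $f\in\mathcal F$, let $f^\sharp$ be the maximum likelihood fit among the densities proportional to $fe^{\zeta\cdot\xi}$. Redefine $\psi_f$ as the standardized residual of the linear regression of $\psi$ on $(1,\xi)$ under $f$. Define $Z_n(f)$ and the local alternatives with this $\psi_f$, and define $\beta$ with $\varphi_n(X;f^\sharp)$ in place of $\varphi_n(X;f)$.

**THEOREM B1.** *With these definitions, Theorems 3.1 and 4.1 remain true.*

**PROOF.** We need only check the two propositions of Section 2.

The expansion (2.8) holds as before. For the family generated by $\xi$ we have $C=0$. So $Z_n(f^\sharp)=Z_n(f)+o_p(1)$ under $f$, and by contiguity also under the local alternatives. This gives Proposition 2.2.

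In Proposition 2.1, choose all components of $\chi$ orthogonal to $\xi$ under $f$, and carry out Step 1 with $\varphi_n(X;f_\vartheta^\sharp)$. In Step 2 use the family through $f_\vartheta$ generated by $s\cdot\chi$ and $\xi$, which belongs to $\mathcal M$. Its fit is $f_\eta^\sharp$, where $\eta$ maximizes the profile likelihood along the line $\vartheta+\mathbb Rs$.

With probability tending to one, $\bar\xi$ lies in the interior of the convex support of $\xi$. The profile log likelihood divided by $n$ is then smooth and strictly concave. Write $\tilde D(\eta)$ for its gradient and $-\tilde V_n(\eta)$ for its Hessian. The change of variables goes through with these in place of $D$ and $V$. Thus, with $\tilde W_n=n^{1/2}\tilde D$ and $t=-\tilde W_{nj}/(e\cdot\tilde W_n)$, formula (2.4) holds with the same integral and with the prefactor $q(t)s'\tilde V_ns/|e\cdot\tilde W_n|$.

Let $\tilde V(\vartheta)$ be the covariance under $f_\vartheta$ of the residual of $\chi$ on $(1,\xi)$. Under $P_n$ we have $\tilde V_n-\tilde V\to0$ in probability, and $(\vartheta,W_n,\tilde W_n,Z_n)$ converges in law to $(\vartheta,W,\tilde W,Z)$. Given $\vartheta$, $\tilde W$ is $N(0,\tilde V)$ and is independent of $W-\tilde W$, and $Z$ is a linear function of $\tilde W$. The limit (2.5) becomes
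$$R_j=\frac{q(t)\,s'\tilde Vs}{|e\cdot\tilde W|}\Big(\frac{2\pi}{s'Vs}\Big)^{1/2}\exp\Big\{\frac{(s\cdot W)^2}{2s'Vs}\Big\},\qquad t=-\frac{\tilde W_j}{e\cdot\tilde W}.$$
Given $(\vartheta,\tilde W)$, the variable $s\cdot W=s\cdot(W-\tilde W)$ is centered normal with variance $s'(V-\tilde V)s$. The conditional mean of $R_j$ is therefore (2.5) with $\tilde W,\tilde V$ in place of $W,V$, and again $ER_j=1$.

At $\vartheta=0$ we have $W=\tilde W$ and $V=\tilde V=I$, and $Z$ consists of the first $k$ coordinates of $W$. Step 3 now applies unchanged. $\square$
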